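# One Bump Almost Surely Determines the Sample: Inverse Theorems for Scale-Space Persistent Homology

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much of a data set can be recovered from the exact persistence diagrams of its kernel density estimator as the scale varies. For the von Mises estimator on the torus $\mathbb T^d$ and almost every sample of size $n\ge 2d+1$, the height of one bump over an arbitrarily short range of scales determines the sample up to isometry, among all finite data sets. Within a set of samples of full measure, the lifetime of one topological feature does the same. For the Gaussian estimator in dimension at most three, the zero-dimensional diagrams at all small bandwidths determine every finite set of points up to isometry. In every dimension from seven on, two non-congruent sets of nineteen points have the same diagrams in all degrees and at all bandwidths.

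**keywords**: bump hunting, inverse problem, persistent homology, scale space, von Mises distribution

## 1 Introduction

Persistent homology summarises the bumps of a kernel density estimator (KDE) by their birth and death levels. Since the result depends on the amount of smoothing, it is natural to examine all scales together (Chaudhuri and Marron, 1999; Sommerfeld et al., 2017; Padellini and Brutti, 2017). Yu (2023) carried this approach to angular data. The main graphical tool of that work is the *scale-lifetime diagram*, which plots the lifetime of each feature of the von Mises KDE against the concentration $\kappa$.

The motivation for such a plot is that many scales should say more about the data than one. It is not clear how much more. A diagram contains no locations, and for a unimodal estimator its zero-dimensional part is a single number. This article shows that, for almost every sample, a single curve of the plot retains everything except the position and orientation of the sample.

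**Significance and Contribution of This Paper** We prove three results.

1. *One bump suffices* (Theorem 3). Let $n\ge 2d+1$. Almost every sample on $\mathbb T^d$ is determined up to isometry, among all finite data sets, by one peak height at each of infinitely many scales. Among samples in general position, one lifetime in any homological degree can replace the height. Among samples of the same size, heights at $(n-1)d+1$ randomly chosen scales suffice, which is one more than the number of free parameters.
2. *There are no exceptions in low dimension* (Theorem 4). For the Gaussian KDE on $\mathbb R^d$, $d\le3$, the zero-dimensional birth times at an unbounded set of concentrations form a complete isometry invariant of finite point sets.
3. *There are exceptions in high dimension* (Theorem 5). For the Gaussian KDE with $d\ge7$, even the diagrams of all degrees at all scales do not form a complete invariant.

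We also obtain the Morse property, which Yu (2023) assumes. It holds at all but finitely many scales, for every data set in $\mathbb R^d$ and for samples in general position on $\mathbb T^d$ (Corollary 1).

The inverse theorems we know of use richer input. The fingerprint theorems of scale-space theory use the spatial positions of zero crossings (Yuille and Poggio, 1985). The persistent homology transform uses diagrams indexed by directions in space (Turner et al., 2014), and distributed persistence uses diagrams of labelled subsets of the data (Solomon et al., 2022). See Oudot and Solomon (2020) for a survey.

As $\kappa\to\infty$, the peak heights reflect interpoint distances, and these determine generic configurations (Boutin and Kemper, 2004). That observation does not apply to a bounded range of scales. Nor does it cover all point sets, since the lists of distances from each point fail to determine a set in $\mathbb R^3$ (Pozdnyakov and Ceriotti, 2022).

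Our proofs combine the transcendence theorem of Ax (1971) with the fact that a critical point is an algebraic function of the posterior weights, which is familiar from the ridgeline of Ray and Lindsay (2005). Closest in spirit are the recent proofs that a Gaussian mixture has finitely many modes or critical points, by Améndola and Rodriguez (2026) and by Okuno (2026), who adapts an argument of Wang. Those results concern one density, whereas we compare different data sets across scales. We claim no priority for applying transcendence theory to mixtures.

## 2 Definitions and Backgrounds

### 2.1 Sample Spaces and Estimators

The sample space $\mathcal M$ is either $\mathbb R^d$ or the torus
$$\mathbb T^d=\{x\in\mathbb C^d:\ |x_1|=\dots=|x_d|=1\}\subset\mathbb R^{2d}.$$
Inner products are real. Put $\rho(x,y)=|x-y|^2/2$, which equals $d-\langle x,y\rangle$ on the torus.

A *data set* is a probability measure $\mu=\sum_{j=1}^n w_j\delta_{X_j}$ with distinct points and positive weights. Samples and finite sets are identified with their empirical measures. Two data sets are *congruent* if an isometry maps one to the other. The isometries of $\mathbb T^d$ are generated by rotations, reflections and permutations of the circle factors.

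Up to a factor depending only on $\kappa$ and $d$, both the von Mises KDE and the Gaussian KDE with bandwidth $\kappa^{-1/2}$ equal
$$u_\kappa(x)=\sum_j w_je^{-\kappa\rho(x,X_j)},\qquad\kappa>0 .$$
Write $p_j=w_je^{-\kappa\rho(x,X_j)}/u_\kappa(x)$ and $m=\sum_jp_jX_j$. A point $x$ is critical exactly when
$$x=m\quad\text{on }\mathbb R^d,\qquad m_k\in\mathbb Rx_k\ \text{ for all }k\quad\text{on }\mathbb T^d. \tag{1}$$
Using angles as coordinates on the torus, we have
$$\nabla^2\log u_\kappa=\kappa(\kappa C-\Lambda). \tag{2}$$
Here $C$ is the covariance, under the weights $p_j$, of the projections of the $X_j$ to the tangent space at $x$. The matrix $\Lambda$ is the identity on $\mathbb R^d$ and $\operatorname{diag}(\langle m_k,x_k\rangle)$ on $\mathbb T^d$.

### 2.2 Persistent Homology in Scale Space

We use the homology of the upper level sets $\{u_\kappa\ge t\}$, $t>0$, over any field. A feature that never dies is given death time $0$. All births and all positive deaths are critical values, and a *lifetime* is a positive difference between the birth and the death of a feature. A *peak height* is the value of $u_\kappa$ at a local maximum. Every zero-dimensional birth is a peak height.

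A *branch* is a real-analytic map $x:I\to\mathcal M$ on an open interval such that $x(\kappa)$ is critical for $u_\kappa$. Its *height* is $u_\kappa(x(\kappa))$, and its *distance functions* are $\rho_j(\kappa)=\rho(x(\kappa),X_j)$. A branch on $\mathbb T^d$ is *regular* if no $m_k$ vanishes identically along it. All branches on $\mathbb R^d$ are called regular.

### 2.3 Transcendence and Tameness

**Theorem 1** (Ax, 1971)**.** *Let $y_1,\dots,y_s$, $s\ge1$, be analytic functions on an interval, no nontrivial rational linear combination of which is constant. Then the field $\mathbb C(y_1,\dots,y_s,e^{y_1},\dots,e^{y_s})$ has transcendence degree at least $s+1$ over $\mathbb C$.*

A set is *definable* if it is described by a first-order formula over the reals that uses polynomials and the exponential function. We need the following consequences of o-minimality (Wilkie, 1996; van den Dries and Miller, 1994; van den Dries, 1998).

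- **(O1)** For each definable family of subsets of $\mathbb R$, there is $N$ such that every member with more than $N$ points contains an interval.
- **(O2)** A definable set that projects onto an interval has an analytic section over some subinterval.
- **(O3)** Definable maps do not increase dimension. The dimension of the domain is at most that of the image plus the largest dimension of a fibre. Definable sets of less than full dimension are null.

## 3 Recovering the Data

Section 3.1 shows that the height of a regular branch can be split uniquely into the contributions of the data points. Sections 3.2 and 3.3 apply this on the torus and in Euclidean space.

### 3.1 The Information in One Height

**Theorem 2.** *Take finitely many regular branches, of possibly different data sets, on a common interval. Let $\Gamma$ be the additive group generated by their distance functions, and let $E$ be the field generated over $\mathbb C$ by the functions $e^{-\kappa r(\kappa)}$, $r\in\Gamma$.*

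*(i) The coordinates of the branches are algebraic over $E$, and $\kappa$ is transcendental over $E$.*

*(ii) The functions $e^{-\kappa r}$, $r\in\Gamma$, are linearly independent over $\mathbb C$.*

*In particular, two regular branches have the same height if and only if, as measures on the space of functions,*
$$\sum_jw_j\delta_{\rho_j}=\sum_lw'_l\delta_{\rho'_l}. \tag{3}$$

*Proof.* Along each branch, the $p_j$ and the real coordinates of $m$ belong to $E$. By (1), either $x=m$, or $x_k=\pm m_k/|m_k|$ with $m_k\not\equiv0$. Hence the coordinates of $x$, and all elements of $\Gamma$, are algebraic over $E$.

Let $\Gamma_0=\{r\in\Gamma:\kappa r\text{ is constant}\}$. The quotient $\Gamma/\Gamma_0$ is finitely generated and torsion-free, so
$$\Gamma=\Gamma_0\oplus\mathbb Zr_1\oplus\dots\oplus\mathbb Zr_s,\qquad E=\mathbb C(e^{-\kappa r_1},\dots,e^{-\kappa r_s}).$$
We claim that $\kappa,e^{-\kappa r_1},\dots,e^{-\kappa r_s}$ are algebraically independent. This is trivial if $s=0$. Otherwise Theorem 1 applies to $y_i=-\kappa r_i$. Since the $y_i$ are algebraic over $E(\kappa)$, that field has transcendence degree at least $s+1$. It has $s+1$ generators, which proves the claim and (i).

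An element $c/\kappa$ of $\Gamma_0$ is algebraic over $E$, so $c=0$. Thus $\Gamma_0=0$, and the functions in (ii) are distinct Laurent monomials in independent variables. The last assertion follows because the height is $\sum_jw_je^{-\kappa\rho_j}$. □

**Lemma 1.** *At a local maximum of $u_\kappa$ on $\mathbb T^d$, every $m_k$ is nonzero.*

*Proof.* With the other coordinates fixed, $u_\kappa$ is the restriction to the circle of a convex function $y\mapsto\sum_jc_je^{\kappa\langle y,X_{jk}\rangle}$ on $\mathbb R^2$, where $c_j>0$. If $m_k=0$, then $x_k$ is a global minimum of this function. It is also a local maximum on the circle, so by analyticity the restriction is constant. All Fourier coefficients of the von Mises kernel are nonzero. Hence the atomic measure $\sum_jc_j\delta_{X_{jk}}$ would be uniform, which is impossible. □

On the circle this already settles the inverse problem.

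**Proposition 1.** *Any two data sets on $\mathbb T^1$ that share a peak height for infinitely many $\kappa$ are congruent.*

*Proof.* By (O1), (O2) and Lemma 1, there are regular branches $x,x'$ of equal height, so (3) holds. We write points as angles.

Suppose that $x$ is not constant. An identity $\cos(x-X_1)=\cos(x'-X'_l)$ shows that, after an isometry, $x'=x$ on a subinterval. Different points then have different distance functions, and (3) gives $\mu=\mu'$.

If $x$ is constant, so is $x'$. Applying Theorem 2(ii) to $\sum_jw_je^{-\kappa\rho_j}\sin(X_j-x)=0$ shows that $\mu$ is symmetric about $x$. Likewise $\mu'$ is symmetric about $x'$, and (3) gives congruence. □

### 3.2 One Bump on the Torus

For $d\ge2$ some assumption is necessary. For large $\kappa$, the angles $\{0,y,-y\}$ give a peak at $0$ whose height depends on $y$ only through $\rho(0,y)$.

For $v,c\in\mathbb C^d$, define
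$$R_v(c)=\prod_{\sigma\in\{\pm1\}^d}\ \sum_{k=1}^d\sigma_k\langle c_k,v_k\rangle\prod_{l\ne k}|c_l| .$$
This expression is even in each $|c_l|$, so it is a homogeneous polynomial in the real coordinates of $c$. When all $c_k\neq0$, it vanishes exactly when $v$ is orthogonal to one of the $2^d$ points $(\pm c_k/|c_k|)_k$.

A sample of $n$ distinct points is in *general position* if it satisfies the following conditions, where $c_J=\sum_{j\in J}X_j$.

- **(G1)** The points affinely span $\mathbb R^{2d}$.
- **(G2)** For every rational $\kappa>0$, all $m_k$ are nonzero at every critical point of $u_\kappa$.
- **(G3)** $R_v(c_J)\ne0$ whenever $J\neq\emptyset$ and $v=\sum_j a_jX_j$ for some $a\in\mathbb Z^n$ not supported in $J$. Moreover, $R_{X_1-X_2}(c_{\{1,\dots,n\}})\ne0$.

**Theorem 3.** *Let $n\ge2d+1$. Almost every sample $X\in(\mathbb T^d)^n$ is in general position. For each $n'$ there is $N=N(n,n',d)<\infty$ such that every such $X$ has the following properties.*

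*(a) Let $\mu'$ be any data set with $n'$ points. If $X$ and $\mu'$ share a peak height at more than $N$ values of $\kappa$, they are congruent.*

*(b) Let $X'$ be a sample of size $n'$ in general position. If $X$ and $X'$ share a lifetime, in any degrees, at more than $N$ values of $\kappa$, they are congruent.*

*(c) Put $q=(n-1)d+1$. For almost every $(\kappa_1,\dots,\kappa_q)$, every sample of size $n$ that shares a peak height with $X$ at each $\kappa_i$ is congruent to $X$.*

The scales may lie in any interval, and the shared feature may change from one scale to the next. We first prove three lemmas.

**Lemma 2.** *If $n\ge2d+1$, almost every sample is in general position.*

*Proof.* Almost surely the points are distinct, (G1) holds, and no $c_J$ has a zero complex coordinate.

For the first part of (G3), choose $l\notin J$ with $a_l\ne0$ and fix all points except $X_l$. Each of the $2^d$ orthogonality relations holds for a null set of $X_l$. There are only countably many pairs $(a,J)$.

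The second part concerns a polynomial in the data, so one example suffices. Take $X_2=\dots=X_n$, and let $X_1$ differ from them only in the first coordinate, by an angle $\phi\not\equiv0$. Only the term $k=1$ remains in each factor, and $\langle c_1,v_1\rangle=(n-2)(\cos\phi-1)\ne0$.

For (G2), fix $\kappa$ and $k$. For a vector of angles $\phi$, put
$$\Psi(\phi)=e^{\kappa\sum_l\cos\phi_l}(\sin\phi_1,\dots,\sin\phi_d,\cos\phi_k)\in\mathbb R^{d+1}.$$
Let $\phi^{(j)}$ be the angles of $X_j$ relative to $x$. Then $x$ is critical with $m_k=0$ exactly when $G:=\sum_j\Psi(\phi^{(j)})=0$.

Where the differential of $G$ is onto, its zero set has dimension at most $nd-d-1$. Where it is not onto, there is a unit vector $\nu\in\mathbb R^{d+1}$ such that every $\phi^{(j)}$ is critical for $\langle\nu,\Psi\rangle$. This analytic function changes sign, so its critical set has dimension at most $d-1$. By (O3), these points form a set of dimension at most
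$$d+n(d-1)\le nd-d-1 .$$
Adding the $d$ parameters of $x$, the exceptional samples have dimension at most $nd-1$. A union over $k$ and rational $\kappa$ finishes the proof. □

**Lemma 3.** *Let $x:I\to\mathbb T^d$ be a branch of a sample in general position. Then $x$ is regular, and the following hold.*

*(i) The functions $\rho_j-\rho_n$, $j<n$, are linearly independent over $\mathbb Q$.*

*(ii) Every polynomial vanishing on $x(I)$ vanishes on $\mathbb T^d$. In particular, $x(I)$ spans $\mathbb R^{2d}$.*

*(iii) If $y:I\to\mathbb T^d$ satisfies $x=By$ for a real matrix $B$, then $y=Ax$ for an isometry $A$ of $\mathbb T^d$.*

*Proof.* Regularity follows from (G2).

(i) Suppose that $\sum_j a_j\rho_j=0$, where $a\in\mathbb Z^n$ and $\sum_j a_j=0$. Then $\langle x,v\rangle=0$ for $v=\sum_j a_jX_j$. By (1),
$$R_v\Big(\sum_je^{-\kappa\rho_j}X_j\Big)\equiv0 .$$
Give $\Gamma\cong\mathbb Z^s$ a lexicographic order. Let $J$ be the set of indices at which $\rho_j$ is largest, and $J'$ the set at which it is smallest. Expand the left side in the functions $e^{-\kappa r}$. Since $R_v$ is homogeneous, the coefficients of the two extreme exponents are $R_v(c_J)$ and $R_v(c_{J'})$. Both vanish by Theorem 2(ii).

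If all $\rho_j$ were equal, the choice $a=(1,-1,0,\dots,0)$ would contradict the second part of (G3). Hence $J$ and $J'$ are disjoint. By the first part of (G3), $a$ is supported in both, so $a=0$.

(ii) By (i) and Theorem 2(ii), the ratios $p_j/p_n$, $j<n$, are algebraically independent. By (G1), so are the $2d$ real coordinates of $m$. The $d$ slopes $\operatorname{Im}x_k/\operatorname{Re}x_k=\operatorname{Im}m_k/\operatorname{Re}m_k$ are therefore algebraically independent, and the Zariski closure of $x(I)$ has dimension $d$. The complexified torus is irreducible of dimension $d$, so it equals this closure.

(iii) By (ii), $B$ is invertible and $A=B^{-1}$ maps $\mathbb T^d$ into itself. The quadratic form $|(Ax)_k|^2$ thus equals $1$ on the torus. The sign changes $x_l\mapsto-x_l$ show that it has no cross terms between different circles. Being constant on each circle, it equals $\sum_lb_l|x_l|^2$ with $\sum_l b_l=1$. It has rank two, so it equals $|x_l|^2$ for a single $l$. Since $A$ is invertible, it permutes the circles and is orthogonal on each. □

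The next lemma prevents cancellation between a birth and a death.

**Lemma 4.** *Let $x$ and $y$ be branches, on the same interval, of samples $X$ and $Y$ in general position. If they have one distance function in common, their heights are equal.*

*Proof.* Say $\langle x,X_1\rangle=\langle y,Y_1\rangle$. By Theorem 2, the span $\mathcal R$ of the functions $e^{-\kappa r}$, $r\in\Gamma$, is a Laurent polynomial ring. It has unique factorisation, and its units are the nonzero multiples of monomials. Put
$$M_k=\sum_jX_{jk}e^{-\kappa\rho_j},\qquad Q_k=M_k\overline{M_k},$$
and define $M'_k,Q'_k$ in the same way for $y$.

Each $M_k$ is irreducible. Indeed, by Lemma 3(i) we can enlarge $\Gamma$ by a finite index so that $M_k$ becomes a unit times
$$X_{nk}+\sum_{j<n}X_{jk}t_j^{\,L},$$
where $L\ge 1$ and the $t_j$ are among the variables of the larger Laurent ring. This Fermat polynomial is irreducible because $n\ge3$, and nonunits of $\mathcal R$ remain nonunits in the larger ring. The same holds for $\overline{M_k}$.

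The $2d$ elements $M_k,\overline{M_k}$ involve the same monomials, and their coefficient vectors are linearly independent by (G1). So no two are associates. Hence the $Q_k$ lie in distinct classes modulo squares in the fraction field $E$ of $\mathcal R$. The same is true of the $Q'_k$.

On a subinterval, (1) gives
$$\langle x,X_1\rangle=\sum_k\pm\frac{\langle M_k,X_{1k}\rangle}{Q_k}\sqrt{Q_k}.$$
The coefficients are nonzero, since each numerator contains $e^{-\kappa\rho_1}$ with coefficient one. A similar formula holds for $\langle y,Y_1\rangle$. Square roots from distinct square classes are linearly independent over $E$, so $Q_1Q'_k$ is a square for some $k$. Thus $M_1$ is an associate of $M'_k$ or of $\overline{M'_k}$.

Comparing monomials, the samples have the same size, and after relabelling $\rho(x,X_j)-\rho(y,Y_j)$ does not depend on $j$. That is,
$$\langle x,X_j-X_n\rangle=\langle y,Y_j-Y_n\rangle\quad\text{for all }j.$$
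By (G1) and Lemma 3(iii), $y=Ax$ for an isometry $A$. By Lemma 3(ii), $v=X_j-A^{-1}Y_j$ does not depend on $j$. Now $|X_j-v|=|X_j|$ gives $2\langle X_j,v\rangle=|v|^2$ for all $j$, and (G1) forces $v=0$. So all distance functions agree. □

*Proof of Theorem 3.* The first assertion is Lemma 2.

(a) The sets of $\kappa$ in question form a definable family, indexed by the two data sets. By (O1) and (O2), we obtain branches $x,x'$ of local maxima with equal heights. They are regular by Lemma 1, so (3) holds.

Each $\langle x,X_j\rangle$ therefore equals some $\langle x',X'_l\rangle$. Since the $X_j$ span $\mathbb R^{2d}$, we have $x=Bx'$ for a matrix $B$. Lemma 3(iii) gives $x'=Ax$ for an isometry $A$, and hence $\rho'_l=\rho(x,A^{-1}X'_l)$. By Lemma 3(ii), a point $z\in\mathbb T^d$ is determined by the function $\rho(x(\cdot),z)$. So (3) says that $A$ maps $X$ to $\mu'$. This argument applies to any two regular branches of equal height.

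(b) By (O1) and (O2), there are branches $x,y$ of $X$ and $x',y'$ of $X'$ with
$$u_\kappa(x)-u_\kappa(y)=u'_\kappa(x')-u'_\kappa(y')>0 .$$
The terms in $y$ or $y'$ are omitted when the death time is $0$. All these branches are regular by Lemma 3.

In the identity $u_\kappa(x)+u'_\kappa(y')=u'_\kappa(x')+u_\kappa(y)$, all coefficients are positive. By Theorem 2(ii), $\rho(x,X_1)$ is a distance function of $y$ or of $x'$. In the first case Lemma 4 makes the lifetime zero, a contradiction. In the second case $x$ and $x'$ have equal heights, and we conclude as in (a).

(c) Translate each competing sample $X'$ so that its first point is $(1,\dots,1)$. Consider the tuples $(X',\kappa_1,\dots,\kappa_q)$ such that $X'$ is not congruent to $X$ but shares a peak height with it at each $\kappa_i$. They form a definable set, whose fibre over each $X'$ is finite by (a). Its dimension is thus at most $(n-1)d<q$, and its projection to $\mathbb R^q$ is null. □

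The dimension count in (c) is a standard device in identifiability theory; see Sontag (2002).

**Corollary 1.** *For every data set in $\mathbb R^d$, and every sample in general position on $\mathbb T^d$, the function $u_\kappa$ is Morse for all but finitely many $\kappa$.*

*Proof.* Otherwise (O1) and (O2) give a regular branch along which $\det(\kappa C-\Lambda)\equiv0$. The entries of $C$ and $\Lambda$ are algebraic over $E$, and $\det\Lambda\not\equiv0$ by regularity. So $\kappa$ is algebraic over $E$, contradicting Theorem 2(i). □

The torus does have exceptions. The angles $(0,0)$ and $(\pi,\pi)$ give an estimator proportional to $\cosh(\kappa\cos\theta_1+\kappa\cos\theta_2)$, which has a curve of minima for every $\kappa$.

### 3.3 All Point Sets in Dimension at Most Three

In Euclidean space, (3) has a geometric meaning for every data set. Let $V$ be the affine hull of a branch, and $\pi_V$ the orthogonal projection onto it. The *profile* of the branch is the image of $\mu$ under
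$$y\mapsto(\pi_Vy,\operatorname{dist}(y,V)).$$
A *class* consists of all data points with a given image.

**Lemma 5.** *The weighted centroid of every class lies in $V$. If two branches $x,x'$ in $\mathbb R^d$ have the same height, there is an isometry $V\to V'$ that maps $x(\kappa)$ to $x'(\kappa)$ and one profile to the other. If moreover $\dim V\ge d-1$, the data sets are congruent.*

*Proof.* The function $\rho(\cdot,X_j)-\rho(\cdot,X_l)$ is affine. Hence $\rho_j\equiv\rho_l$ exactly when it vanishes on $V$, that is, when the two points belong to the same class.

For a class $J$, let $\rho_J$ be its distance function, $g_J$ its weighted centroid, $r_J$ its distance from $V$, and $P_J=\sum_{j\in J}p_j$. Then $x=\sum_JP_Jg_J$. The functions $P_J$ sum to one and are linearly independent by Theorem 2(ii). So $V$ is the affine hull of the $g_J$. In particular $g_J\in V$, and $g_J=\pi_VX_j$ for $j\in J$.

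It follows that $2\rho_J=|x-g_J|^2+r_J^2$. A difference of two such expressions is affine in $x$, so
$$2(\rho_J-\rho_K)=\sum_LP_L\big(|g_L-g_J|^2-|g_L-g_K|^2+r_J^2-r_K^2\big).$$
By (3), the height determines the functions $\rho_J$ and the weights of the classes. It therefore determines the $P_L$, and by linear independence it determines the coefficients above. The coefficient of $P_K$ minus that of $P_J$ is $2|g_J-g_K|^2$. Thus $g_J\mapsto g'_J$ extends to an isometry $V\to V'$. It maps $x$ to $x'$, and then $r_J=r'_J$.

If $\dim V\ge d-1$, each class is either a point of $V$ or a mirror pair with equal weights. The profile then determines the data set. □

**Theorem 4.** *Let $\mu,\mu'$ be data sets in $\mathbb R^d$, $d\le3$. If $d=3$, assume that each has equal weights. If their Gaussian KDEs have the same multiset of zero-dimensional birth times for an unbounded set of $\kappa$, then $\mu$ and $\mu'$ are congruent.*

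*Proof.* At a local maximum, (1) and (2) give $\sum_jp_j|X_j-x|^2\le d/\kappa$. So every local maximum is within $\sqrt{d/\kappa}$ of a data point.

On a small fixed ball about $X_i$, the other $p_j$ tend to zero exponentially as $\kappa\to\infty$. For large $\kappa$, the matrix (2) is therefore negative definite on this ball, and $u_\kappa(X_i)$ exceeds the values on its boundary. Hence there are exactly $n$ local maxima. They form analytic branches $x_i(\kappa)\to X_i$, whose heights are the birth times.

It follows that $n=n'$, and that one fixed labelling matches the heights for an unbounded set of $\kappa$. By (O1) and analyticity, it matches them for all large $\kappa$.

Translate both centroids to $0$. The affine hull $V_i$ of $x_i$ contains $X_i$, and it contains $0$ by Lemma 5. The isometry $V_i\to V'_i$ of that lemma maps $X_i$ to $X'_i$ and $0$ to $0$. The case $n=1$ is trivial. Otherwise some $X_i\ne0$, so $\dim V_i\ge1$, and Lemma 5 settles $d\le2$. It also settles $d=3$ if some $V_i$ has dimension at least two.

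In the remaining case, $V_i=\mathbb RX_i$ and $V'_i=\mathbb RX'_i$ whenever $X_i\neq0$. Lemma 5 then gives two properties.

- **(B1)** In either set, if $X_i\neq0$, the points $X_j$ with given values of $\langle X_i,X_j\rangle$ and $|X_j|$ sum to a multiple of $X_i$.
- **(B2)** For each $i$, we have $|X_i|=|X'_i|$, and the multiset $L_i=\{(\langle X_i,X_j\rangle,|X_j|)\}_j$ equals its counterpart $L'_i$.

The Appendix shows that these properties force congruence. □

## 4 A Counterexample

The following construction is a geometric version of the parity construction of Cai, Fürer and Immerman (1992).

**Theorem 5.** *For every $d\ge7$, there are two non-congruent sets of $19$ points in $\mathbb R^d$ whose Gaussian KDEs have the same persistence diagram in every degree, for every $\kappa>0$.*

*Proof.* Use coordinates $(t,y)\in\mathbb R\times\mathbb R^6\subset\mathbb R^d$, with $y$ indexed by the edges of the complete graph on $\{1,2,3,4\}$. Let $T_v$ be the triangle of edges not meeting the vertex $v$.

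For $\varepsilon\in\{\pm1\}^4$, let *cluster $v$* consist of the four points $(40v,y)$ such that $y$ vanishes on $T_v$ and its other three coordinates are signs with product $\varepsilon_v$. Let $X^\varepsilon$ consist of the four clusters and the points $(60,0)$, $(100,0)$, $(140,0)$. We compare $\varepsilon=(1,1,1,1)$ with $\varepsilon'=(-1,1,1,1)$.

*The sets are not congruent.* A congruence preserves the centroid and the leading principal axis, which is the $t$-axis. It therefore permutes the clusters and acts orthogonally on $y$. It permutes the three-dimensional subspaces spanned by the $y$-parts of the clusters, and hence their pairwise intersections, which are the coordinate axes. So it acts on $y$ as a signed permutation. Every edge meets two vertices, so $\prod_v\varepsilon_v$ is preserved. This product differs for the two sets.

*Concavity.* Let $B=[40,160]\times[-1,1]^6$, let $x\in B$, and let $A$ be a set of edges. Suppose that the squared distance from $x$ to every data point with a nonzero $A$-coordinate exceeds the squared distance to the nearest data point by at least $36$. Then the $A$-block of $C$ satisfies
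$$\kappa\operatorname{tr}C_A\le 3\cdot16\,\kappa e^{-18\kappa}\le\frac{48}{18e}<1 .$$
By (2), $\log u_\kappa$ is then concave in $y_A$ at $x$. We use this in two cases.

- If $|t-40v|\ge15$ for all $v$, take all six edges. The squared distances to the clusters are at least $225$, and the smallest squared distance is at most $31$.
- If $|t-40v|\le18$, take $A=T_v$. The squared distances to the other clusters are at least $484$, and the smallest is at most $115$.

Changing the signs on a triangle preserves $X^\varepsilon$. So $u_\kappa$ is even in $y_{T_v}$, and it is invariant under a group all of whose orbits in $y$ have mean zero. By concavity, shrinking $y$ towards $0$ in the first case, or $y_{T_v}$ in the second, does not decrease $u_\kappa$.

*Deformation.* Let $Z$ be the union of the segment $[40,160]\times\{0\}$ and the four disjoint pieces
$$Z_v=\{(t,y)\in B:\ |t-40v|\le18,\ y_{T_v}=0\}.$$
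Choose a continuous $\lambda(t)\in[0,1]$ that equals $1$ when $\min_v|t-40v|\le15$ and $0$ when this minimum is at least $18$. Deform $\mathbb R^d$ in three stages:

1. Move each point along a straight line to its nearest point of $B$. This increases no distance to a data point.
2. Shrink $y$ to $\lambda(t)y$.
3. Where $|t-40v|\le18$, shrink $y_{T_v}$ to $0$.

This homotopy is continuous, preserves $Z$, ends in $Z$, and never decreases $u_\kappa$. Hence the inclusion of $Z$ induces a homotopy equivalence on every upper level set. It suffices to compare the two estimators on $Z$.

*Comparison.* Let $v'\ne v$. Changing the sign of one edge of $T_v$ that meets $v'$ fixes $Z_v$ pointwise and reverses the parity of cluster $v'$. So on $Z_v$, the contribution of cluster $v'$ does not depend on its parity. For the same reason, no parity matters on the $t$-axis.

Now change the sign of $y_{12}$ on $Z_1$, and leave the rest of $Z$ fixed. This homeomorphism of $Z$ carries the estimator of $X^\varepsilon$ to that of $X^{\varepsilon'}$, for every $\kappa$. □

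## 5 Conclusion and Discussions

Firstly, for samples in general position on the torus, the scale-lifetime diagram on any interval of scales determines every isometry-invariant statistic. This is a statement about exact values. We prove no stability bound and give no efficient reconstruction algorithm.

Secondly, the finiteness of the data is essential. For a centrally symmetric log-concave density on $\mathbb R^2$, the diagram at every bandwidth is a single point, and it depends only on the distribution of the radius. A small symmetric angular perturbation of the standard normal density is therefore invisible at all scales.

Thirdly, two cases remain open. We do not know whether the diagrams at all scales determine every finite set in $\mathbb R^d$ for $d=4,5,6$. Nor do we know whether they determine the samples on $\mathbb T^d$, $d\ge2$, that are not in general position.

## Appendix

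We show that sets $X,X'\subset\mathbb R^3$ satisfying (B1) and (B2) are congruent. If one of them lies on a line through $0$, this follows from (B2). So assume that neither does.

A *shell* is a nonempty set $S=\{X_j/r:|X_j|=r\}$ with $r>0$. A line through $0$ *balances* $S$ if, in each plane perpendicular to the line, the points of $S$ sum to a vector on the line. By (B1), the line through any nonzero data point balances every shell. In particular, each shell has sum zero.

We use the theorem of Leech (1957); see also Cohn et al. (2010). *If a finite subset of the unit sphere in $\mathbb R^3$ is balanced by the line through each of its points, then each point lies on the axis of a nontrivial rotation preserving the set.* By the classification of finite rotation groups, every shell has one of three types.

- *Flat*: an antipodal pair, or a regular polygon on a great circle with or without both poles, excluding the octahedron.
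- *Cubic*: a union of some of four sets attached to a cube, namely its two inscribed tetrahedra, its $6$ face directions and its $12$ edge directions. The rotation group is tetrahedral or octahedral.
- *Icosahedral*: a union of some of the sets of $12$ vertex, $20$ face and $30$ edge directions of an icosahedron.

**Balancing lines.** A balancing line is an eigenline of $\sum_{s\in S}ss^\top$. For a flat shell, the eigenspaces are a plane and its normal. For the other types the matrix is scalar, and we claim that a balancing line is one of the $13$ axes of the cube or the $31$ axes of the icosahedron.

A balancing direction is a critical point on the sphere of $H(z)=\sum_{s\in S}P_l(\langle z,s\rangle)$, where $P_l$ is the Legendre polynomial. Take $l=3,4,6$ for the tetrahedral, octahedral and icosahedral rotation group, respectively. The invariant spherical harmonics of that degree are the multiples of a single $h$. Hence $H$ is a nonzero multiple of $h$ whenever $\sum_{s\in S}h(s)\ne0$.

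- In the tetrahedral case, $h=z_1z_2z_3$. The sum is nonzero because $S$ contains exactly one of the tetrahedra.
- In the octahedral case, $h=\sum_k z_k^4-3/5$. Its sums over the orbits of sizes $6,8,12$ are $36/15,-32/15,-18/15$.
- In the icosahedral case, a suitably scaled $h$ has sums $12,-100/9,-75/8$ over the orbits of sizes $12,20,30$.

No nonempty subsum vanishes. In the first two cases, Lagrange multipliers show that the critical points lie on the axes of the cube.

In the third case, $|z|^2$ and $h$ are two of the three basic invariants of the icosahedral reflection group. The Jacobian of the basic invariants vanishes only on the mirrors (Humphreys, 1990, Section 3.13), so every critical point lies on a mirror circle. There $h$ is a nonconstant trigonometric polynomial of degree at most six. Its critical points are exhausted by the $12$ axis directions on that circle, which proves the claim.

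The angles between distinct axes, in degrees and rounded, are as follows.

| | vertex–vertex | face–face | edge–edge | mixed |
|---|---|---|---|---|
| cube | 70.5 | 90 | 60, 90 | 35.3, 45, 54.7, 90 |
| icosahedron | 63.4 | 41.8, 70.5 | 36, 60, 72, 90 | 20.9, 31.7, 37.4, 54.7, 58.3, 69.1, 79.2, 90 |

By (B2), shells of $X$ and $X'$ with equal radius have the same size and the same multiset of inner products. A shell is flat exactly when $\sum_{s,s'}\langle s,s'\rangle^2>|S|^2/3$. A shell that is not flat is icosahedral exactly when it contains one of the angles $63.4$, $41.8$, $36$. So corresponding shells have the same type.

**Case 1: some shell $S$ is neither flat nor an octahedron.** Such an $S$ is not contained in the union of a plane and its normal, so no shell is flat. Choose $S$ to be icosahedral if possible. It lies on the axes of the polyhedron of every other shell.

If $S$ is icosahedral, the angles $63.4$, $41.8$ and $36$ show that all shells belong to the same icosahedron. If $S$ is cubic, the angles $70.5$ and $60$ show that all shells belong to the same cube. The same holds for $X'$.

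The size of a shell now identifies its constituents, except for the choice of tetrahedron when it contains exactly one. If there is such a shell, take $X_i$ on its tetrahedron. Then $L_i$ shows that $X'_i$ also lies on a tetrahedron, and it tells us which shells contain the direction of $X_i$. Aligning the two cubes so that these directions agree gives a congruence.

**Case 2: every shell is flat or an octahedron.** Then $X$ lies in the union of a plane and its normal. This is clear if some shell is flat. Otherwise take one octahedron as the coordinate frame. Any different octahedron on its $13$ axes is its rotation by $45^\circ$ about a coordinate axis. Rotations about two different axes cannot both occur, because $(1,1,0)/\sqrt2$ has coordinates $(1/\sqrt2,1/2,1/2)$ in the frame $(1,0,0)$, $(0,1,\pm1)/\sqrt2$. So the octahedra share an axis. The same holds for $X'$.

Suppose that some $X_i\neq0$ is parallel or orthogonal to every point of $X$. By (B2), this is equivalent to the same property of $X'_i$. The list $L_i$ determines the positions of the data points on $\mathbb RX_i$, and also their lists. Remove the nonzero points on this line, and those on $\mathbb RX'_i$. We are left with planar sets $Y,Y'$ that have the same multiset of lists, and it suffices to match them by a linear isometry. If there is no such $i$, both sets are already planar, and we put $Y=X$, $Y'=X'$.

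Choose nonzero points of $Y$ and $Y'$ with equal norms and equal lists. By (B1), each planar set is symmetric about the line through its chosen point. It is therefore determined by that list up to a linear isometry. This completes the proof of Theorem 4. □
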